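\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Bounds for the normal approximation of the maximum likelihood
estimator using monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasiou and Ley gave an explicit bound on the error in the normal
approximation of a Maximum Likelihood Estimator (MLE) that is a smooth function
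of a sample mean. We give a short, self-contained proof of their theorem, with
the same hypotheses and constants, which uses no limit theorem and no
conditioning. It rests on two sign arguments. One identifies the centred
summands with the scores. The other gives, in a few lines, the only estimate
needed on the solution of Stein's equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a regular model with scalar parameter, the maximum likelihood estimator (MLE)
$\hat\theta_n(\Xb)$ of an i.i.d.\ sample $\Xb=(X_1,\ldots,X_n)$ is
asymptotically normal:
\begin{equation}\label{classical}
T:=\sqrt{n\,i(\theta_0)}\,\bigl(\hat\theta_n(\Xb)-\theta_0\bigr)
\xrightarrow[n\to\infty]{\rm d} Z\sim\mathcal N(0,1).
\end{equation}
Here $\theta_0$ is the true parameter and $i(\theta)$ is the Fisher information
of one observation. At finite $n$, the error in \eqref{classical} can be measured
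by $|\E[h(T)]-\E[h(Z)]|$ for $h$ in
\[
H=\{h:\R\to\R \text{ absolutely continuous and bounded}\}.
\]
\citet[Theorem 2.2]{AL} bound this quantity for models in which, at each sample
size $m$,
\begin{equation}\label{form}
q\bigl(\hat\theta_m(x_1,\ldots,x_m)\bigr)=\frac1m\sum_{j=1}^m g(x_j)
\end{equation}
for two fixed functions $q$ and $g$. For the exponential distribution, for
instance, $g(x)=x$, with $q(\theta)=\theta$ if $\theta$ is the mean and
$q(\theta)=1/\theta$ if it is the rate. Our purpose is to give a simpler proof of
their theorem.

We keep their setting. The density or mass function is $f(x|\theta)$,
$\theta\in\Theta$, and its support is $\mathbb X$. The log-likelihood of a sample
$\xb\in\mathbb X^m$ is $l(\theta;\xb)=\sum_j l(\theta;x_j)$, where
$l(\theta;x)=\log f(x|\theta)$, and primes on $l$ denote derivatives in $\theta$.
Expectations are taken under $\theta_0$, and $\|\cdot\|$ is the essential
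supremum norm. For every sample it is assumed that
\begin{itemize}
\item[(A1)] $\Theta$ is an open interval, on which $l(\cdot;\xb)$ is twice
continuously differentiable;
\item[(A2)] $l(\theta;\xb)\to-\infty$ at both ends of $\Theta$;
\item[(A3)] $l''(\theta;\xb)<0$ whenever $l'(\theta;\xb)=0$.
\end{itemize}
In particular the MLE exists, and $\mathbb X$ does not depend on $\theta$ because
$l$ is finite. The regularity conditions are:
\begin{itemize}
\item[(R1)] distinct parameters give distinct densities;
\item[(R2)] $f(x|\theta)$ is three times continuously differentiable in $\theta$,
and the first three derivatives of $\int f(x|\theta)\dd x$ may be taken inside
the integral;
\item[(R3)] for each $\theta_0$ there are $\epsilon>0$ and $M$ with
$\E[M(X_1)]<\infty$ such that $|l'''(\theta;x)|\le M(x)$ for $x\in\mathbb X$ and
$|\theta-\theta_0|<\epsilon$;
\item[(R4)] $i(\theta)$ is a positive number for each $\theta$.
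\end{itemize}
Of (R1)--(R4) we use only the consequence
\begin{equation}\label{info}
\E[l'(\theta_0;X_1)]=0,\qquad
\E[l'(\theta_0;X_1)^2]=-\E[l''(\theta_0;X_1)]=i(\theta_0)>0,
\end{equation}
in which the identities come from differentiating $\int f(x|\theta)\dd x=1$
twice.

Bounds of this kind without assumption \eqref{form} were obtained by \citet{AR}.
The proof in \citet{AL} quotes five results: the limit theorem \eqref{classical},
the Delta method, the central limit theorem, a bound for sums from
\citet{Reinert}, and a lemma on conditional expectations from \citet{AR}. The
multivariate version in \citet{AG} follows the same plan. \citet{PM} and
\citet{Pinelis} treat the Kolmogorov distance instead, through Berry--Esseen
bounds for nonlinear statistics. The proof below does without four of the five
quoted results, and proves the bound for sums from first principles.

Section~\ref{sec:proof} contains the complete proof, followed by a comparison
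with earlier arguments and the sources of the ideas used.
Section~\ref{sec:sharper} is a supplement, in which the constant is lowered and an
example is computed.

\section{A short proof of the bound for the MLE}\label{sec:proof}

Let $\varphi$ and $\Phi$ be the density and distribution function of $Z$. For a
Lipschitz function $h$, not necessarily bounded, put $\tilde h=h-\E[h(Z)]$ and
\begin{equation}\label{solution}
\psi_h(x)=\frac1{\varphi(x)}\int_{-\infty}^x\tilde h(y)\varphi(y)\dd y
=-\frac1{\varphi(x)}\int_x^\infty\tilde h(y)\varphi(y)\dd y .
\end{equation}
Differentiation gives Stein's equation
\begin{equation}\label{stein}
\psi_h'(x)=x\psi_h(x)+\tilde h(x).
\end{equation}
Both statements of the first lemma are classical \citep{Stein,Reinert}.

\begin{lemma}\label{lem:sum}
Let $h$ be Lipschitz.
\begin{itemize}
\item[\rm(a)] The function $\psi_h'$ is Lipschitz with constant $2\|h'\|$.
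\item[\rm(b)] If $Y_1,\ldots,Y_n$ are i.i.d.\ with mean $0$, variance $1$ and
$\E[|Y_1|^3]<\infty$, then $W=n^{-1/2}\sum_jY_j$ satisfies
\[
|\E[h(W)]-\E[h(Z)]|\le\frac{\|h'\|}{\sqrt n}\bigl(2+\E[|Y_1|^3]\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $r_h(x)=x\psi_h(x)$, so that $r_h'(x)=(1+x^2)\psi_h(x)+x\tilde h(x)$.
Suppose first that $h$ is nondecreasing. Replacing $\tilde h(y)$ by $\tilde h(x)$
can then only increase either expression in \eqref{solution}, and so
\begin{align*}
\varphi(x)r_h'(x)&\le\tilde h(x)\bigl[(1+x^2)\Phi(x)+x\varphi(x)\bigr]
=\tilde h(x)\int_{-\infty}^x(y-x)^2\varphi(y)\dd y,\\
\varphi(x)r_h'(x)&\le-\tilde h(x)\bigl[(1+x^2)\Phi(-x)-x\varphi(x)\bigr]
=-\tilde h(x)\int_x^\infty(y-x)^2\varphi(y)\dd y.
\end{align*}
Whatever the sign of $\tilde h(x)$, one of the two lines gives $r_h'(x)\le0$.

Now take any $h$ with $\|h'\|\le1$, which suffices by scaling. The map
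$h\mapsto r_h$ is linear and sends the function $x$ to $-x$. As both functions
$x\pm h(x)$ are nondecreasing, we get $-1\pm r_h'\le0$. Hence
$\psi_h'=r_h+\tilde h$ is a sum of two $1$-Lipschitz functions.

(b) Again let $\|h'\|\le1$, and write $\psi=\psi_h$, $\xi=Y_1/\sqrt n$ and
$V=W-\xi$. By (a), $\psi$ grows at most quadratically and $\psi'$ at most
linearly, so the expectations below exist. Symmetry gives
$\E[W\psi(W)]=n\E[\xi\psi(W)]$. Independence gives $\E[\xi\psi(V)]=0$ and
$n\E[\xi^2\psi'(V)]=\E[\psi'(V)]$. Thus, by \eqref{stein},
\[
\E[\tilde h(W)]=\E[\psi'(W)-\psi'(V)]
-n\E\bigl[\xi\{\psi(W)-\psi(V)-\xi\psi'(V)\}\bigr].
\]
By (a), this is at most $2\E[|\xi|]+n\E[|\xi|^3]\le(2+\E[|Y_1|^3])/\sqrt n$ in
absolute value.
\end{proof}

To apply the lemma to the sum in \eqref{form}, we need the mean and variance of
$g(X_1)$. The sum of the scores and the sum of the $g(x_j)-q(\theta)$ both tell
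us on which side of $\theta$ the MLE lies, and this forces them to be
proportional.

\begin{lemma}\label{lem:score}
Assume {\rm(A1)--(A3)}, \eqref{form} and \eqref{info}, with $q$ one-to-one and
differentiable. Then
\[
g(x)-q(\theta_0)=\frac{q'(\theta_0)}{i(\theta_0)}\,l'(\theta_0;x),
\qquad x\in\mathbb X.
\]
\end{lemma}

\begin{proof}
Changing the signs of $q$ and $g$ if necessary, we take $q$ increasing. By (A3),
every stationary point of $l(\cdot;\xb)$ is a strict local maximum. There is only
one, since a local minimum would lie between any two. Hence $l'(\theta;\xb)$ has
the sign of $\hat\theta_m(\xb)-\theta$, and so does
$q(\hat\theta_m(\xb))-q(\theta)$. With
$p_\theta(x)=\bigl(l'(\theta;x),\,g(x)-q(\theta)\bigr)\in\R^2$, it follows from
\eqref{form} that, for every sample,
\begin{equation}\label{quadrants}
\frac1m\sum_{j=1}^m p_\theta(x_j)\in Q:=[0,\infty)^2\cup(-\infty,0]^2 .
\end{equation}
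Take samples made of repetitions of two values $x$ and $y$. As $Q$ is closed, it
contains the whole segment from $p_\theta(x)$ to $p_\theta(y)$. If this segment
has one end in each quadrant, it passes through the origin, which is their only
common point.

By \eqref{info} there are $x_-,x_+\in\mathbb X$ with
$l'(\theta;x_-)<0<l'(\theta;x_+)$ at $\theta=\theta_0$, and hence for $\theta$
near $\theta_0$. For such $\theta$, the two points $p_\theta(x_\pm)$ lie on a
non-vertical line through the origin. Every $p_\theta(x)$ lies on that line too:
join it to whichever of $p_\theta(x_\pm)$ is in the other quadrant. Therefore
\[
g(x)-q(\theta)=\lambda(\theta)\,l'(\theta;x),\qquad x\in\mathbb X,
\]
and the choice $x=x_+$ shows that the slope $\lambda$ is differentiable.
Differentiation at $\theta_0$ gives
$-q'(\theta_0)=\lambda'(\theta_0)l'(\theta_0;x)+\lambda(\theta_0)l''(\theta_0;x)$.
Put $x=X_1$ and take expectations. By \eqref{info},
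$q'(\theta_0)=\lambda(\theta_0)i(\theta_0)$.
\end{proof}

We can now prove the theorem. As usual, $0\cdot\infty=0$.

\begin{theorem}[\citealp{AL}]\label{thm:main}
Let $X_1,\ldots,X_n$ be i.i.d.\ with density or mass function $f(x|\theta_0)$,
and assume {\rm(A1)--(A3)} and {\rm(R1)--(R4)}. Suppose that \eqref{form} holds,
where $q:\Theta\to\R$ is one-to-one and twice differentiable, $q'$ does not
vanish, and $\E[|g(X_1)-q(\theta_0)|^3]<\infty$. Let $\epsilon>0$ satisfy
$(\theta_0-\epsilon,\theta_0+\epsilon)\subset\Theta$. Then, for every $h\in H$,
\begin{align}
&\Bigl|\E\Bigl[h\Bigl(\sqrt{n\,i(\theta_0)}\,
\bigl(\hat\theta_n(\Xb)-\theta_0\bigr)\Bigr)\Bigr]-\E[h(Z)]\Bigr|\notag\\
&\qquad\le\frac{\|h'\|}{\sqrt n}\left(2+\frac{i(\theta_0)^{3/2}}{|q'(\theta_0)|^3}
\,\E\bigl[|g(X_1)-q(\theta_0)|^3\bigr]\right)\notag\\
&\qquad\quad+(C_1+C_2)\,\E\bigl[(\hat\theta_n(\Xb)-\theta_0)^2\bigr],
\label{bound}
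\end{align}
where
\[
C_1=\frac{2\|h\|}{\epsilon^2}\,
\mathbf 1\{\exists\,\theta\in\Theta:q(\theta)\ne\theta\},\qquad
C_2=\frac{\|h'\|\sqrt{n\,i(\theta_0)}}{2|q'(\theta_0)|}
\sup_{\substack{\theta\in\Theta\\|\theta-\theta_0|\le\epsilon}}|q''(\theta)|.
\]
\end{theorem}

\begin{proof}
We may assume $\|h'\|<\infty$. By Lemma~\ref{lem:score} and \eqref{info}, the
variables
\[
Y_j:=\frac{\sqrt{i(\theta_0)}}{q'(\theta_0)}\bigl(g(X_j)-q(\theta_0)\bigr)
=\frac{l'(\theta_0;X_j)}{\sqrt{i(\theta_0)}}
\]
have mean $0$ and variance $1$. So Lemma~\ref{lem:sum}(b) bounds
$|\E[h(W)]-\E[h(Z)]|$ by the first term of \eqref{bound}. With
$\Delta=\hat\theta_n(\Xb)-\theta_0$, we have by \eqref{form}
\[
T=\sqrt{n\,i(\theta_0)}\,\Delta,\qquad
W=\sqrt{n\,i(\theta_0)}\;\frac{q(\theta_0+\Delta)-q(\theta_0)}{q'(\theta_0)} .
\]
For every outcome,
\begin{equation}\label{pointwise}
|h(T)-h(W)|\le\max(C_1,C_2)\,\Delta^2 .
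\end{equation}
Indeed, if $q$ is the identity then $T=W$. Otherwise, when $|\Delta|>\epsilon$
the left side is at most $2\|h\|\le C_1\Delta^2$, and when $|\Delta|\le\epsilon$
it is at most $\|h'\|\,|T-W|\le C_2\Delta^2$ by Taylor's formula for $q$. Taking
expectations in \eqref{pointwise} and adding the two bounds gives \eqref{bound}.
\end{proof}

\begin{remark}
\textbf{(1)} It is enough that (A1)--(A3) and \eqref{form} hold almost surely at
each sample size. First discard the null set of observations for which (A1)
fails. For fixed $\theta$, \eqref{quadrants} holds almost surely. Since $Q$ is
closed, it holds whenever all the $p_\theta(x_j)$ belong to the closed support of
the law of $p_\theta(X_1)$. Now discard the null set of those $x$ for which
$p_\theta(x)$ falls outside this support for some rational $\theta$. On what
remains of $\mathbb X$, \eqref{quadrants} holds for all samples and, by
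continuity, for all $\theta$. The rest of the proof is unchanged.

\textbf{(2)} The original proof also uses \eqref{form} at other sample sizes than
$n$, when it passes to the limit, and this cannot be avoided. Fix $n$ and
$0<c<1$. Parametrise the laws on $\mathbb Z$ proportional to $e^{kx-x^2/2}$,
$k\in\R$, so that the mean is $\theta-c\sin(2\pi n\theta)/(2\pi n)$. For this one
$n$ the MLE is the sample mean. At $\theta_0=0$ the law of $X_1$ does not depend
on $c$, while $i(0)=(1-c)^2/\mathrm{Var}(X_1)$. As $c\uparrow1$, \eqref{bound}
with $q$ and $g$ the identity would give
$|h(0)-\E[h(Z)]|\le2\|h'\|/\sqrt n$. This is false for $h(x)=\min(|x|,1)$ and
large $n$.
\end{remark}

The passage from $T$ to $Z$ through $W$ is taken from \citet{AL}. We compare the
three steps that it requires with their earlier versions.
\begin{itemize}
\item \emph{The bound for sums.} When $q$ is the identity, the theorem is itself
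such a bound, so this step carries much of the work. It is quoted in \citet{AL}.
Our deduction of Lemma~\ref{lem:sum}(b) from (a) is Stein's usual leave-one-out
computation. The standard proofs of (a) express $\psi_h''$ through integrals of
$h'$ against explicit kernels, determine the signs of the kernels and compute
their total mass; see \citet[Lemma II.3]{Stein}, \citet[Lemma 2.4]{CGS} and
\citet{Daly}. Here the comparison with $x\pm h(x)$ replaces both the
representation and the computation of the mass. The monotonicity of $r_h$ is well
known when $h$ is the indicator of a half-line, and is used for Kolmogorov
bounds; see \citet[Lemma 2.3]{CGS} and \citet{Dobler}. We have not seen it used
to prove~(a).

\item \emph{The mean and variance.} \citet{AL} and \citet[Lemma 2.5]{AG} find
them by matching two normal limits, one from the central limit theorem and the
other from \eqref{classical} and the Delta method. This relies on the asymptotic
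theory of the MLE. Lemma~\ref{lem:score} needs none of that theory, nor (R1) or
(R3). Its conclusion is a form of a known fact: under regularity conditions,
\eqref{form} forces an exponential family \citep[Appendix A]{Pinelis}. Testing
the likelihood equation on samples with repeated values goes back to Gauss; see
\citet{DLS} for characterisations of this type.

\item \emph{The remainder.} The cut at $|\Delta|=\epsilon$ and the expansion of
$q$ are as in \citet{AL}. Because \eqref{pointwise} holds for every outcome, the
conditioning and the lemma from \citet{AR} are no longer needed.
\end{itemize}

\section{A sharper constant and an example}\label{sec:sharper}

\subsection{Removing the additive constant}

\citet{Goldstein} and \citet{Tyurin} showed that the summand $2$ in
Lemma~\ref{lem:sum}(b) is unnecessary. Both reduce the problem to laws on at most
three points, which they then treat case by case. One integration by parts is
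enough.

\begin{proposition}[\citealp{Goldstein,Tyurin}]\label{prop:GT}
In the setting of Lemma~\ref{lem:sum}{\rm(b)},
$|\E[h(W)]-\E[h(Z)]|\le\|h'\|\,\E[|Y_1|^3]/\sqrt n$.
\end{proposition}

\begin{proof}
Keep the notation of the proof of that lemma, with $\|h'\|\le1$. Let $\eta$ be a
copy of $\xi$ independent of $Y_1,\ldots,Y_n$, and put $F(t)=\psi(V+t)$. Then
\[
D:=F(\xi)-F(\eta)+\eta F'(\xi)-\xi F'(\eta)
=\int_\eta^\xi t\,F''(\xi+\eta-t)\dd t .
\]
As $|F''|\le2$ almost everywhere,
$|(\xi-\eta)D|\le(\xi-\eta)(\xi|\xi|-\eta|\eta|)$, and the right side has
expectation $2\E[|\xi|^3]$. On the other hand $\xi$, $\eta$ and $V$ are
independent, and $\xi$, $\eta$ have mean $0$ and variance $1/n$. Expanding the
product therefore gives
\[
\E[(\xi-\eta)D]=2\E[\xi F(\xi)]-\frac2n\E[F'(\xi)]=-\frac2n\E[\tilde h(W)].
\]
Hence $|\E[\tilde h(W)]|\le n\E[|\xi|^3]=\E[|Y_1|^3]/\sqrt n$.
\end{proof}

\begin{corollary}\label{cor:sharper}
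Under the assumptions of Theorem~\ref{thm:main},
\[
|\E[h(T)]-\E[h(Z)]|\le
\frac{\|h'\|\,\E[|l'(\theta_0;X_1)|^3]}{\sqrt n\;i(\theta_0)^{3/2}}
+\max(C_1,C_2)\,\E\bigl[(\hat\theta_n(\Xb)-\theta_0)^2\bigr].
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:GT} to $Y_j=l'(\theta_0;X_j)/\sqrt{i(\theta_0)}$ and
add the expectation of \eqref{pointwise}.
\end{proof}

\subsection{The bound for the exponential distribution}

Let $f(x|\theta)=\theta^{-1}e^{-x/\theta}$ for $x,\theta>0$. The MLE is the
sample mean, so $q$ is the identity and $C_1=C_2=0$. The standardised score is
$X_1/\theta_0-1$, whose third absolute moment is $12/e-2$.
Corollary~\ref{cor:sharper} gives
\[
|\E[h(T)]-\E[h(Z)]|\le\Bigl(\frac{12}{e}-2\Bigr)\frac{\|h'\|}{\sqrt n}
\le2.41456\,\frac{\|h'\|}{\sqrt n},
\]
against the constant $4.41456$ that \citet{AL} obtain from \eqref{bound}.

\end{document}
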